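\documentclass[]{article}
\usepackage{times,url}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\tr}{\mathrm{tr}}

\title{On Low-Rank Approximation of $l_p$ Distance Matrices for $p>2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $1\le p\le 2$, the matrix of pairwise $l_p$ distances among $n$ points has a rank-$k$ approximation with relative error $1+\epsilon$ that can be computed from $\tilde O(nk/\epsilon)$ of its entries. The algorithms rely on negative type, which fails for $p>2$. The known quadratic lower bound concerns $l_\infty$ distances between two different point sets, and leaves finite $p>2$ undecided.

We show that $p=2$ is the exact threshold. For every real $p>2$, any algorithm must read $\Omega(n^2)$ entries already at rank $k=(\log n)^{O(\log\log\log n)}$, whatever its approximation factor and output rank. The same holds for all the usual radial kernels of the $l_p$ distance. The hard instances are $n$ nearly equidistant points whose distance matrix has rank at most $k$. By comparison, the rank is always $n$ when $1<p\le2$, and it is at least $\log_2 n$ in any metric space.

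The proof splits the $l_p$ distance into marginal norms and ``inner products,'' and uses the latter to plant a prescribed matrix among the distances. The planted matrix is built from random projections over a finite field.
\end{abstract}

\section{Introduction}

This paper determines for which $p$ a matrix of $l_p$ distances admits a relative-error low-rank approximation from $n\cdot\mathrm{poly}(k,1/\epsilon,\log n)$ of its entries.

Let $x_1,\dots,x_n\in\R^D$ and $A_{ij}=\|x_i-x_j\|_p$. Manifold learning, multidimensional scaling and kernel methods operate on $A$ or on an entrywise function of $A$. When $n$ is large, one would like to evaluate only a few entries and still find a matrix $B$ of rank $k$ with
\begin{align}\label{eqn_rel}
\|A-B\|_F^2\le(1+\epsilon)\|A-A_k\|_F^2,
\end{align}
where $A_k$ is a best rank-$k$ approximation. We use the standard model for this problem. The algorithm may be randomized and adaptive, it sees the data only through entries of $A$, and its cost is the largest number of entries it reads. The dimension $D$ is unrestricted.

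Musco and Woodruff \cite{MW} showed that (\ref{eqn_rel}) can be achieved in sublinear time for positive semidefinite (PSD) matrices. Bakshi and Woodruff \cite{BW} asked the same question for distance matrices. They obtained an additive error $\epsilon\|A\|_F^2$ for every metric, and Indyk, Vakilian, Wagner and Woodruff \cite{IVWW} found the optimal cost $\Theta(nk/\epsilon)$ of that weaker guarantee. For relative error, Bakshi, Chepurko and Woodruff \cite[Theorems 4.1 and 4.28]{BCW}, improving on \cite{MW,BW}, showed that $\tilde O(nk/\epsilon)$ entries suffice if $A$ is PSD or of {\em negative type}, meaning that its entries are squared Euclidean distances. By Schoenberg's theorems \cite{Schoenberg}, this covers both $\|x_i-x_j\|_p^s$ and $\exp(-\|x_i-x_j\|_p^s)$ for $0<s\le p\le2$.

In the other direction, \cite{BW} proved a quadratic lower bound for $l_\infty$ distances between two {\em different} point sets, by hiding one unusual entry in a matrix of low rank. For a single point set, the zero diagonal gets in the way of this argument. If all distances equal $1$, then $\|A-A_k\|_F^2=n-k$, while the triangle inequality lets one distance move by at most $1$. Such an entry can simply be ignored. To make it matter, we need many separated points whose whole distance matrix, diagonal included, has almost no tail. For $1<p\le2$ the distance matrix of distinct points is always nonsingular \cite{Micchelli,Baxter}. For $p>2$, Baxter \cite{Baxter} showed that it can be singular, but we need a far smaller rank than that.

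We prove that for every real $p>2$ the rank can be as small as
\begin{align}\notag
k=(\log n)^{O(\log\log\log n)},
\end{align}
and that any one distance can then be changed while all the others stay fixed. Consequently (\ref{eqn_rel}) requires $\Omega(n^2)$ entries at this rank, where for $p\le2$ and constant $\epsilon$ it requires only $n^{1+o(1)}$. To our knowledge, no lower bound beyond the order $nk/\epsilon$ was known for any finite $p$. The precise statement is Theorem \ref{thm_main}.

\subsection{The Methodology}

Our starting point is the observation of Li \cite{Li} that, for even $p$, the $p$th power of the $l_p$ distance is a sum of two marginal norms and $p-1$ inner products of coordinatewise powers. For $p=4$,
\begin{align}\label{eqn_Li}
\|x-y\|_4^4=\|x\|_4^4+\|y\|_4^4+6\langle x^2,y^2\rangle-4\langle x^3,y\rangle-4\langle x,y^3\rangle .
\end{align}
Li computed the margins exactly and estimated the inner products by random projections. Indyk and Silwal \cite{IS} later used such expansions to multiply by distance matrices when the coordinates are available.

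We use (\ref{eqn_Li}) in reverse: we prescribe the inner products and look for the points. Two features of (\ref{eqn_Li}) are absent when $p=2$. The term $\langle x^3,y\rangle$ pairs $l_{4/3}$ with $l_4$, and such an unbalanced pairing represents some matrices much more cheaply than a Euclidean one. The term $\langle x^2,y^2\rangle$ has a positive sign, so it can cancel the unwanted interactions created along the way. Both features persist for all real $p>2$. They imply that $1+S_{ij}$ is realizable as $\|x_i-x_j\|_p^p$ whenever $S$ is symmetric and is a small inner product between $l_r$ and its dual, for some $2<r<p$.

It remains to find a low-rank matrix $G$ with unit diagonal such that $G-I$ is a small inner product of this kind. We take $G_{ij}$ to be the probability that two vectors over a finite field collide under a short sequence of random projections. Then $J-G$, where $J$ is the all-ones matrix, is an $l_p$ distance matrix of low rank, with room left to hide one entry.

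\subsection{Paper Organization}

Section \ref{sec_plant} shows how to plant inner products in $l_p$ distances. Section \ref{sec_proj} constructs $G$. Section \ref{sec_lower} combines the two into the lower bound for distances and radial kernels. The longer proofs are in the appendices.

\section{Planting Inner Products in the $l_p$ Distances}\label{sec_plant}

Throughout, $p>2$ is a fixed real number. We write
\begin{align}\label{eqn_split}
|s-t|^p=|s|^p+|t|^p+c(s,t)
\end{align}
and call $c$ the {\em interaction}. It vanishes if $s=0$ or $t=0$. For $p=4$ it equals $6s^2t^2-4s^3t-4st^3$. For $a\ne b$, let $H^{ab}=e_ae_b^{\mathrm T}+e_be_a^{\mathrm T}$.

\subsection{A Simple Case: the $p$th Powers}\label{sec_simple}

Our lower bounds end with the usual {\em hidden pair argument}. Consider the inputs $A^0+\delta H^{ab}$, where $\delta>0$ and $\{a,b\}$ ranges over $N$ pairs. Suppose an algorithm reads at most $Q$ entries and, on each input, comes within Frobenius distance less than $\delta$ with probability at least $2/3$. Then
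\begin{align}\label{eqn_hidden}
Q\ge \tfrac23N-1 .
\end{align}
Indeed, fix the random choices and answer the queries according to $A^0$. At most $Q$ pairs are touched, and all the other inputs lead to the same output. The inputs are at distance $2\delta$ from one another, so this output is right for at most one of them. The algorithm thus succeeds on at most $Q+1$ inputs, and averaging gives (\ref{eqn_hidden}).

The $p$th powers of the distances do not obey the triangle inequality, and for them one large interaction is enough.

\begin{lemma}\label{lem_power}
Let $n\ge4$ be even and $\alpha\ge1$. Suppose that for every matrix $A_{ij}=\|x_i-x_j\|_p^p$ with $x_i\in\R^n$, an algorithm outputs $B$ with $\|A-B\|_F^2\le\alpha\|A-A_4\|_F^2$ with probability at least $2/3$. Then it reads at least $n^2/6-1$ entries.
\end{lemma}
\begin{proof}
Let $x_i=-e_i$ for $i\le n/2$ and $x_i=L\mathbf 1+e_i$ for $i>n/2$, where $L>0$. Their matrix $A^0$ satisfies $\rank(A^0+2I)\le2$. For $a\le n/2<b$, moving $x_b$ to $L\mathbf 1+e_a$ changes the matrix to $A=A^0+\delta H^{ab}$, where
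\begin{align}\notag
\delta=(L+2)^p-2(L+1)^p+L^p\ge p(p-1)L^{p-2}.
\end{align}
We have $\|A-A_4\|_F^2\le\|2I\|_F^2=4n$. Choose $L$ so that $\delta^2>4\alpha n$, and apply (\ref{eqn_hidden}) with $N=n^2/4$.
\end{proof}

For the distances themselves no entry can stand out in this way. We will have to control all $\binom n2$ interactions at once.

\subsection{A Norm for the Inner Products}

Fix $r=(p+2)/2$, so that $2<r<p$, and let $r'=r/(r-1)$. For a real square matrix $S$, define
\begin{align}\notag
\gamma(S)=\inf\Big\{\max_i\|u_i\|_r\,\max_j\|v_j\|_{r'}\ :\ S_{ij}=\langle u_i,v_j\rangle\text{ for all }i,j\Big\},
\end{align}
where the vectors are real and have any finite dimension. This is the classical norm of factorization through $l_r$ \cite{Kwapien}. We recall its elementary properties.

\begin{lemma}\label{lem_norm}
The function $\gamma$ is a norm, and:
\begin{enumerate}
\item[(a)] $\max_{i,j}|S_{ij}|\le\gamma(S)\le\max_i\big(\sum_j|S_{ij}|^r\big)^{1/r}$.
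\item[(b)] $\gamma(S\circ S')\le\gamma(S)\gamma(S')$, where $\circ$ is the entrywise product.
\item[(c)] If $S'_{ij}=S_{\pi(i)\pi(j)}$ for any map $\pi$ between the index sets, then $\gamma(S')\le\gamma(S)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By rescaling, $\gamma(S)$ is the infimum of those $g$ for which $S$ has a factorization with
\begin{align}\label{eqn_balanced}
\|u_i\|_r^r\le g,\qquad \|v_j\|_{r'}^{r'}\le g\qquad\text{for all }i,j.
\end{align}
Concatenating two such factorizations proves the triangle inequality, and homogeneity is clear. In (a), the lower bound is H\"older's inequality. For the upper bound, let $u_i$ be the $i$th row and $v_j=e_j$. For (b), take tensor products of the vectors. For (c), reuse the same vectors.
\end{proof}

\subsection{Bounding the Interactions by the Margins}

A matrix consists of $p$th powers of $l_p$ distances exactly when it satisfies all linear inequalities that hold for points on the line. Call a symmetric $n\times n$ matrix $W$ with zero diagonal {\em valid} if
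\begin{align}\notag
\Phi(z)=\sum_{i<j}W_{ij}|z_i-z_j|^p\ge0\qquad\text{for all }z\in\R^n .
\end{align}
Its entries may have either sign, but its row sums $w_i=\sum_jW_{ij}=\Phi(e_i)$ are non-negative. By (\ref{eqn_split}),
\begin{align}\label{eqn_Phi}
\Phi(z)=\sum_iw_i|z_i|^p+\sum_{i<j}W_{ij}\,c(z_i,z_j).
\end{align}
The next lemma says that the marginal weights $w_i$ control all of $W$.

\begin{lemma}\label{lem_valid}
There is a constant $C_1\ge48$, depending only on $p$, such that for every valid $W$ and all $u,v\in\R^n$,
\begin{align}\notag
|u^{\mathrm T}Wv|\le C_1\sum_iw_i\big(|u_i|^r+|v_i|^{r'}\big).
\end{align}
\end{lemma}
\begin{proof}
See Appendix \ref{app_valid}.
\end{proof}

When $p=4$, the two steps of the proof can be read off from (\ref{eqn_Li}). Giving the $z_i$ independent random signs removes the odd terms and leaves $6z_i^2z_j^2$. This bounds from below the total of $W$ inside any set, and indicator vectors bound it from above. Next, making $z$ large on one set and small on another lets the term $-4z_i^3z_j$ dominate. This bounds the total of $W$ between the two sets.

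By duality, Lemma \ref{lem_valid} becomes an exact embedding result. The cone argument used for this step is that of Ball \cite{Ball}.

\begin{lemma}\label{lem_plant}
Let $\eta_0=1/(2C_1)$. If $S$ is a symmetric $n\times n$ matrix with $\gamma(S)\le\eta_0$, then there are $x_1,\dots,x_n\in\R^D$, with $D=\binom n2$, such that
\begin{align}\notag
\|x_i-x_j\|_p^p=1+S_{ij}\qquad\text{for all }i\ne j .
\end{align}
\end{lemma}
\begin{proof}
See Appendix \ref{app_plant}.
\end{proof}

The constant $\eta_0$ does not depend on $n$. It tends to $0$ as $p$ decreases to $2$.

\section{Random Projections over a Finite Field}\label{sec_proj}

We now look for a low-rank matrix close to the identity in the norm $\gamma$. Nearly orthogonal vectors in $O(\log n)$ dimensions give a Gram matrix that is close to $I$ in each entry, but Lemma \ref{lem_plant} asks for more.

Let $q$ be a prime, and set
\begin{align}\notag
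m=\left\lceil\frac{r+1}{r-2}\right\rceil,\qquad C_2=\frac{8}{1-2^{-(r-2)/r}} .
\end{align}
For example, $p=4$ gives $r=3$ and $m=4$.

\subsection{One Projection Matrix}

Let the data be matrices $X\in\F_q^{\mu\times\nu}$, and project all $\nu$ columns with the same uniformly random $R\in\F_q^{j\times\mu}$. The collision probabilities are
\begin{align}\label{eqn_K}
K_j(X,X')=\Pr(RX=RX')=q^{-j\cdot\rank(X-X')},
\end{align}
where the rank is taken over $\F_q$. We regard $K_j$ as a real matrix with rows and columns indexed by $\F_q^{\mu\times\nu}$.

\begin{lemma}\label{lem_one}
For all $\mu,\nu,j\ge1$,
\begin{align}\notag
\gamma(K_j-K_{j+1})\le8\,q^{(1-j(r-2))/r}.
\end{align}
Consequently, $\gamma(K_m-I)\le C_2/q$.
\end{lemma}
\begin{proof}
See Appendix \ref{app_one}.
\end{proof}

The bound is independent of $\mu$ and $\nu$, because the difference $K_j-K_{j+1}$ can be computed from a random $(j+1)\times(j+1)$ sketch of the data. It decays with $j$ because $r>2$. The character sums in the proof are those of Delsarte's scheme of bilinear forms \cite{Delsarte}. Adding up geometrically small differences to reach the identity is a device from the study of approximation properties in functional analysis \cite{Enflo,LdlS}.

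\subsection{Repeated Independent Projections}

A single projection that compresses a long vector to a short one uses too many random bits to give a small rank. We therefore halve the length repeatedly, using one small matrix per round, as in the tree hashing of Wegman and Carter \cite{WC}.

Let $R_1,\dots,R_T\in\F_q^{m\times2m}$ be independent and uniform. For $y\in\F_q^{m2^T}$, put $h_0(y)=y$. To obtain $h_t(y)$, arrange $h_{t-1}(y)$ as a $2m\times2^{T-t}$ matrix in a fixed order, and multiply on the left by $R_t$. The final value $h_T(y)$ lies in $\F_q^m$. Given distinct vectors $y_1,\dots,y_n$, define
\begin{align}\label{eqn_G}
G_{ij}=\Pr\big(h_T(y_i)=h_T(y_j)\big).
\end{align}

\begin{lemma}\label{lem_G}
Let $n\ge4$, $0<\eta\le1$ and $T=\lceil\log_2\log_2n\rceil$. For a suitable prime $q$, (\ref{eqn_G}) defines a real symmetric $n\times n$ matrix with unit diagonal such that
\begin{align}\notag
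\gamma(G-I)\le\eta,\qquad\rank(G)\le\left(2C_2T/\eta\right)^{3m^2T}.
\end{align}
\end{lemma}
\begin{proof}
See Appendix \ref{app_G}.
\end{proof}

For fixed $p$ and $\eta$, this rank is $\exp(O(T\log T))=(\log n)^{O(\log\log\log n)}$.

\section{The Lower Bound for Distances and Radial Kernels}\label{sec_lower}

Since $\gamma$ is submultiplicative, Lemma \ref{lem_plant} passes from $p$th powers to other functions of the distance. Let $\varphi:[0,\infty)\to\R$ be real-analytic and non-constant on some open interval. We call $A$ a {\em $(p,\varphi)$-matrix} if
\begin{align}\notag
A_{ij}=\varphi(\|x_i-x_j\|_p)\qquad\text{for all }i,j,
\end{align}
for some points $x_1,\dots,x_n$. The distance matrix is the case $\varphi(t)=t$. Other examples are $t^s$ and $\exp(-t^s)$ for any $s>0$, and $(1+t^2)^{\pm1/2}$.

\begin{theorem}\label{thm_main}
Fix a real $p>2$ and a function $\varphi$ as above. There are constants $C,\delta>0$ such that the following hold for all sufficiently large $n$ and all integers $k$ with $(\log n)^{C\log\log\log n}\le k\le n$.
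\begin{enumerate}
\item[(i)] There is an $n\times n$ matrix $A^0$ of rank at most $k-2$ such that $A^0$ and all the matrices $A^0+\delta H^{ab}$, $a\ne b$, are $(p,\varphi)$-matrices. Each comes from $n$ distinct points in dimension $\binom n2$, whose largest distance is at most $1.02$ times the smallest.
\item[(ii)] Let $1\le\alpha<\infty$. Suppose that for every $n\times n$ $(p,\varphi)$-matrix $A$, an algorithm outputs a matrix $B$, of any rank, such that
\begin{align}\notag
\|A-B\|_F^2\le\alpha\|A-A_k\|_F^2+\delta^2/2
\end{align}
with probability at least $2/3$. Then it reads at least $\frac23\binom n2-1$ entries.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app_main}.
\end{proof}

The hard instances have bounded entries and the hidden change has constant size, so the bound is not an effect of numerical precision. They have rank at most $k$, so the bound also applies to relative error in the spectral norm or any other matrix norm.

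Together with \cite{BCW}, the theorem gives a dichotomy. For $1\le p<\infty$, the guarantee (\ref{eqn_rel}) can be achieved from $n\cdot\mathrm{poly}(k,1/\epsilon,\log n)$ entries of an $l_p$ distance matrix {\em if and only if} $p\le2$. The same is true of the kernel $\exp(-\|x-y\|_p)$.

The theorem also gives a bound at smaller ranks. Let $c_0=\min\{1,1/C\}$, let $n\ge k$ be sufficiently large, and put
\begin{align}\notag
N=\min\left\{n,\ \left\lfloor\exp\big(k^{c_0/\log\log k}\big)\right\rfloor\right\}.
\end{align}
Then $(\log N)^{C\log\log\log N}\le k$. Take the instances of (i) on $N$ points and add $n-N$ copies of the first point. The rank is unchanged, and every entry of the larger matrix is an entry of the smaller one. Hence, for all sufficiently large $k$, (\ref{eqn_rel}) requires $\Omega(N^2)$ entries. In particular, the dependence on $k$ cannot even be quasi-polynomial in an algorithm that reads $n^{2-\Omega(1)}$ entries.

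Finally, for $\varphi(t)=t$ the rank in (i) cannot be pushed below $\log_2n$. If $A$ is the distance matrix of $n$ distinct points in any metric space, then $A_{ia}-A_{ib}$ lies in $[-A_{ab},A_{ab}]$, with the two ends attained at $i=a$ and $i=b$. Thus any two rows lie on distinct parallel hyperplanes that enclose all the rows. Danzer and Gr\"unbaum \cite{DG} proved that such a set in $d$ dimensions has at most $2^d$ points.

\section{Conclusions}

Relative-error low-rank approximation from $\tilde O(nk/\epsilon)$ entries is possible for $l_p$ distances with $p\le2$. We have shown that it fails for every $p>2$: a constant fraction of the matrix must be read already when $k=(\log n)^{O(\log\log\log n)}$. The cause is the unbalanced inner products inside the $l_p$ distance. They allow nearly equidistant points to have a distance matrix of very small rank, in which any single entry can still be changed.

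Two questions remain. We have not determined the smallest possible rank, which lies between $\log_2n$ and $(\log n)^{O(\log\log\log n)}$. Also, our points have dimension $\binom n2$ and the bound counts entries of $A$. It does not rule out fast algorithms that are given the coordinates of low-dimensional data.

\appendix

\section{Proof of Lemma \ref{lem_valid}}\label{app_valid}

For $U,V\subseteq\{1,\dots,n\}$, write $w(U)=\sum_{i\in U}w_i$ and $W(U,V)=\sum_{i\in U,j\in V}W_{ij}$. Let $1_U$ be the indicator vector of $U$, and let
\begin{align}\notag
C_0=1+\frac1{2^{p-2}-1}.
\end{align}

\paragraph{One set.}
Since $c(1,1)=-2$, (\ref{eqn_Phi}) gives
\begin{align}\notag
0\le\Phi(1_U)=w(U)-W(U,U).
\end{align}
Now let $z_i$ be independent uniform signs on $U$, and zero elsewhere. For distinct $i,j\in U$ we have $\E\,c(z_i,z_j)=2^{p-1}-2$. Hence
\begin{align}\notag
0\le\E\,\Phi(z)=w(U)+(2^{p-2}-1)W(U,U).
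\end{align}
Because $p>2$, these two inequalities bound $W(U,U)$ from both sides, and give
\begin{align}\label{eqn_one_set}
|W(U,U)|\le C_0w(U),\qquad\Phi(1_U)\le C_0w(U).
\end{align}

\paragraph{Two sets.}
Let $U$ and $V$ be disjoint, $L\ge1$ and $\sigma=\pm1$. By (\ref{eqn_Phi}),
\begin{align}\notag
0\le\Phi(\sigma1_U+L1_V)=\Phi(1_U)+L^p\Phi(1_V)+c(\sigma,L)W(U,V).
\end{align}
The two values of the interaction satisfy
\begin{align}\notag
c(-1,L)&=(L+1)^p-L^p-1\ge pL^{p-1}-1\ge L^{p-1},\\\notag
c(1,L)&=(L-1)^p-L^p-1\le(L-1)L^{p-1}-L^p=-L^{p-1}.
\end{align}
Choosing $\sigma$ to be the sign of $W(U,V)$ and using (\ref{eqn_one_set}), we obtain
\begin{align}\label{eqn_disjoint}
|W(U,V)|\le C_0\big(L^{1-p}w(U)+Lw(V)\big).
\end{align}
For arbitrary $U$ and $V$, write
\begin{align}\notag
W(U,V)=W(U\setminus V,V)+W(U\cap V,U\cap V)+W(U\cap V,V\setminus U).
\end{align}
The first term is bounded by (\ref{eqn_disjoint}). Each of the other two is at most $C_0w(V)$ in absolute value, by (\ref{eqn_one_set}) and by (\ref{eqn_disjoint}) with $L=1$. So (\ref{eqn_disjoint}) holds for all $U,V$ with $3C_0$ in place of $C_0$.

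Suppose next that $|f|\le1_U$ and $|g|\le1_V$ coordinatewise. By bilinearity, $|f^{\mathrm T}Wg|$ is maximized by sign vectors on $U$ and $V$. Splitting each into its positive and negative parts gives four terms, and thus
\begin{align}\label{eqn_fg}
|f^{\mathrm T}Wg|\le12C_0\big(L^{1-p}w(U)+Lw(V)\big)\qquad\text{for all }L\ge1 .
\end{align}

\paragraph{General vectors.}
We finish with the dyadic argument behind the interpolation theorem of Stein and Weiss \cite{SW}. For integers $s,t$, let
\begin{align}\notag
U_s&=\{i:2^{s-1}<|u_i|^r\le2^s\},&\alpha_s&=2^sw(U_s),\\\notag
V_t&=\{i:2^{t-1}<|v_i|^{r'}\le2^t\},&\beta_t&=2^tw(V_t),
\end{align}
and let $M_{st}=\sum_{i\in U_s,j\in V_t}u_iW_{ij}v_j$. Put $\kappa=1/r-1/p>0$. If $s\le t$, then (\ref{eqn_fg}) with $L=2^{(t-s)/p}$ gives
\begin{align}\notag
|M_{st}|&\le12C_0\,2^{s/r+t/r'}\left(2^{-(t-s)(1-1/p)}2^{-s}\alpha_s+2^{(t-s)/p}2^{-t}\beta_t\right)\\\notag
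&=12C_0\,2^{-\kappa(t-s)}(\alpha_s+\beta_t).
\end{align}
If $s>t$, exchange the roles of $(u,r)$ and $(v,r')$, using the symmetry of $W$. The same computation gives the decay rate $1/r'-1/p$, which exceeds $\kappa$. So in all cases $|M_{st}|\le12C_0\,2^{-\kappa|s-t|}(\alpha_s+\beta_t)$. Finally,
\begin{align}\notag
\sum_{t}2^{-\kappa|t|}\le\frac2{1-2^{-\kappa}},\qquad
\sum_s\alpha_s\le2\sum_iw_i|u_i|^r,\qquad
\sum_t\beta_t\le2\sum_iw_i|v_i|^{r'}.
\end{align}
Summing over $s$ and $t$ proves the lemma with $C_1=48C_0/(1-2^{-\kappa})$.

\section{Proof of Lemma \ref{lem_plant}}\label{app_plant}

Let $\mathcal C\subseteq\R^D$ be the convex cone generated by the vectors
\begin{align}\notag
d(z)=\big(|z_i-z_j|^p\big)_{i<j},\qquad z\in\R^n.
\end{align}
This cone is closed. Indeed, it is generated by those $d(z)$ for which $z_1=0$ and the coordinates of $d(z)$ sum to $1$. They form a compact set, whose convex hull is compact and does not contain $0$.

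By Carath\'eodory's theorem and homogeneity, every element of $\mathcal C$ equals $d(z^{(1)})+\dots+d(z^{(D)})$ for some $z^{(1)},\dots,z^{(D)}$. Taking $x_i=(z_i^{(1)},\dots,z_i^{(D)})$ writes it as $(\|x_i-x_j\|_p^p)_{i<j}$. So it suffices to prove that $(1+S_{ij})_{i<j}\in\mathcal C$. By the separation theorem, this amounts to
\begin{align}\label{eqn_dual}
\sum_{i,j}W_{ij}(1+S_{ij})\ge0\qquad\text{for every valid }W.
\end{align}

Take $g>\gamma(S)$ and a factorization of $S$ as in (\ref{eqn_balanced}). Apply Lemma \ref{lem_valid} to each coordinate of the factorization and add the results:
\begin{align}\notag
\Big|\sum_{i,j}W_{ij}S_{ij}\Big|\le C_1\sum_iw_i\big(\|u_i\|_r^r+\|v_i\|_{r'}^{r'}\big)\le2C_1g\sum_iw_i .
\end{align}
Let $g$ decrease to $\gamma(S)$. Since $2C_1\gamma(S)\le1$ and $\sum_iw_i=\sum_{i,j}W_{ij}$, we obtain (\ref{eqn_dual}).

\section{Proof of Lemma \ref{lem_one}}\label{app_one}

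Put $s=j+1$ and $\omega=\exp(2\pi\sqrt{-1}/q)$. Let $N_\rho$ be the number of matrices of rank $\rho$ in $\F_q^{s\times s}$. Counting only those whose first $\rho$ rows are independent, and using $\prod_{i\ge1}(1-2^{-i})>1/4$, we get
\begin{align}\label{eqn_count}
N_\rho\ge q^{\rho(s-\rho)}\prod_{i=0}^{\rho-1}(q^s-q^i)\ge\tfrac14\,q^{\rho(2s-\rho)} .
\end{align}
For $\rho\in\{j,j+1\}$ and $Y\in\F_q^{s\times s}$, define
\begin{align}\notag
\chi_\rho(Y)=\frac1{N_\rho}\sum_{Z\in\F_q^{s\times s}:\ \rank(Z)=\rho}\omega^{\tr(ZY)} .
\end{align}
This is real, by the symmetry $Z\mapsto-Z$, and $\chi_\rho(0)=1$.

\paragraph{The size of $\chi_\rho$.}
Since $\rho\ge s-1$, Parseval's identity and (\ref{eqn_count}) give
\begin{align}\label{eqn_parseval}
\sum_Y\chi_\rho(Y)^2=q^{s^2}/N_\rho\le4q .
\end{align}
Multiplying $Y$ on either side by an invertible matrix only permutes the terms of $\chi_\rho(Y)$. So $\chi_\rho(Y)$ depends only on $\rank(Y)$. By (\ref{eqn_count}), each nonzero rank is shared by at least $q^{2s-1}/4=q^{2j+1}/4$ matrices. Thus (\ref{eqn_parseval}) forces $|\chi_\rho(Y)|\le4q^{-j}$ for $Y\ne0$, and
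\begin{align}\notag
\sum_{Y\ne0}|\chi_\rho(Y)|^r\le4q\,(4q^{-j})^{r-2}\le4^rq^{1-j(r-2)} .
\end{align}
The function $f=\chi_j-\chi_{j+1}$ vanishes at $0$. Therefore
\begin{align}\label{eqn_f}
\Big(\sum_Y|f(Y)|^r\Big)^{1/r}\le8\,q^{(1-j(r-2))/r}.
\end{align}

\paragraph{Reduction to $s\times s$ matrices.}
Let $P\in\F_q^{s\times\mu}$ and $Q\in\F_q^{\nu\times s}$ be independent and uniform. For fixed $Z\in\F_q^{s\times s}$ and $X\in\F_q^{\mu\times\nu}$, averaging first over $Q$ gives
\begin{align}\notag
\E\,\omega^{\tr(ZPXQ)}=\Pr(ZPX=0)=q^{-\rank(Z)\cdot\rank(X)},
\end{align}
because the linear map $P\mapsto ZPX$ has rank $\rank(Z)\cdot\rank(X)$. Hence $\E\,\chi_\rho(PXQ)=q^{-\rho\cdot\rank(X)}$, and by (\ref{eqn_K}),
\begin{align}\notag
(K_j-K_{j+1})(X,X')=\E\,f(PXQ-PX'Q).
\end{align}
By Lemma \ref{lem_norm}(a), the $\gamma$-norm of the matrix $(f(Y-Y'))_{Y,Y'}$ is at most the right side of (\ref{eqn_f}). By Lemma \ref{lem_norm}(c), so is that of $(f(PXQ-PX'Q))_{X,X'}$ for each fixed $P$ and $Q$. Averaging proves the first claim.

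As $j\to\infty$, the matrices $K_j$, which have a fixed size, converge to $I$. Since $q\ge2$ and $m(r-2)\ge r+1$,
\begin{align}\notag
\gamma(K_m-I)\le\sum_{j\ge m}8\,q^{(1-j(r-2))/r}\le\frac{8\,q^{(1-m(r-2))/r}}{1-2^{-(r-2)/r}}\le\frac{C_2}q .
\end{align}

\section{Proof of Lemma \ref{lem_G}}\label{app_G}

By Bertrand's postulate there is a prime $q$ with $C_2T/\eta\le q\le2C_2T/\eta$. As $q^{m2^T}\ge n$, we can choose distinct $y_1,\dots,y_n\in\F_q^{m2^T}$. Let
\begin{align}\notag
G^{(t)}_{ij}=\Pr\big(h_t(y_i)=h_t(y_j)\big),
\end{align}
so that $G^{(0)}=I$ and $G^{(T)}=G$. These matrices are symmetric with unit diagonal.

Condition on $R_1,\dots,R_{t-1}$, and view $h_{t-1}(y)$ as a $2m\times2^{T-t}$ matrix. Since $R_t$ is independent of the earlier projections, (\ref{eqn_K}) gives
\begin{align}\notag
G^{(t)}_{ij}-G^{(t-1)}_{ij}=\E\,(K_m-I)\big(h_{t-1}(y_i),h_{t-1}(y_j)\big).
\end{align}
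By Lemma \ref{lem_norm}(c) and Lemma \ref{lem_one}, the right side is an average of matrices of $\gamma$-norm at most $C_2/q$. Summing over $t$ gives $\gamma(G-I)\le C_2T/q\le\eta$.

For fixed $R_1,\dots,R_T$, the $0/1$ matrix that records whether $h_T(y_i)=h_T(y_j)$ has at most $q^m$ distinct rows. The matrix $G$ is the average of $q^{2m^2T}$ such matrices. Hence its real rank is at most $q^{2m^2T+m}\le q^{3m^2T}$.

\section{Proof of Theorem \ref{thm_main}}\label{app_main}

On the interval where $\varphi$ is analytic and non-constant, the zeros of $\varphi'$ and of $\varphi-\varphi(0)$ are isolated. So we can choose $t_0>0$ there with $\varphi'(t_0)\ne0$ and $\beta=\varphi(0)-\varphi(t_0)\ne0$. Let $\varphi^{-1}$ denote the local analytic inverse with values near $t_0$. The function
\begin{align}\notag
\psi(s)=\left(\frac{\varphi^{-1}\big(\varphi(t_0)+\beta s\big)}{t_0}\right)^p-1=\sum_{j\ge1}\psi_js^j
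\end{align}
is analytic near $0$. (For $\varphi(t)=t$ it is $(1-s)^p-1$.) Choose $0<\eta\le1$ so small that the series represents $\psi$ on $[-2\eta,2\eta]$ and
\begin{align}\notag
\sum_{j\ge1}|\psi_j|(2\eta)^j\le\eta_0 .
\end{align}
Put $\delta=|\beta|\eta$. These constants depend only on $p$ and $\varphi$.

Let $S$ be any symmetric matrix with zero diagonal and $\gamma(S)\le2\eta$. By Lemma \ref{lem_norm}(a) and (b), the matrix $(\psi(S_{ij}))$ is defined and has $\gamma$-norm at most $\eta_0$. Apply Lemma \ref{lem_plant} to it and scale the points by $t_0$. For $i\ne j$ we get
\begin{align}\notag
\|x_i-x_j\|_p=t_0\big(1+\psi(S_{ij})\big)^{1/p},\qquad\text{hence}\qquad
\varphi(\|x_i-x_j\|_p)=\varphi(t_0)+\beta S_{ij}.
\end{align}
On the diagonal, $\varphi(0)=\varphi(t_0)+\beta$. Thus
\begin{align}\label{eqn_realized}
\varphi(t_0)J+\beta(I+S)
\end{align}
is a $(p,\varphi)$-matrix. Since $|\psi(S_{ij})|\le\eta_0\le1/96$, the points are distinct, and the ratio of any two distances is at most $(97/95)^{1/2}<1.02$.

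Now take $G$ from Lemma \ref{lem_G}, and set $A^0=\varphi(t_0)J+\beta G$. For a suitable $C$ and all large $n$,
\begin{align}\notag
\rank(A^0)\le1+(2C_2T/\eta)^{3m^2T}\le(\log n)^{C\log\log\log n}-2 .
\end{align}
The matrix $A^0$ is (\ref{eqn_realized}) with $S=G-I$. The matrix $A^0+\delta H^{ab}$ is (\ref{eqn_realized}) with $S=G-I+(\delta/\beta)H^{ab}$. In both cases $S$ is symmetric with zero diagonal, and $\gamma(S)\le2\eta$ because $\gamma(H^{ab})\le1$ by Lemma \ref{lem_norm}(a). This proves (i).

Every $A=A^0+\delta H^{ab}$ has rank at most $k$, so $A_k=A$. An output as in (ii) therefore satisfies $\|A-B\|_F<\delta$. The hidden pair bound (\ref{eqn_hidden}) with $N=\binom n2$ proves (ii).

{\small
\begin{thebibliography}{99}

\bibitem{BCW}
A. Bakshi, N. Chepurko and D. P. Woodruff.
Robust and sample optimal algorithms for PSD low-rank approximation.
In {\em FOCS}, 2020. arXiv:1912.04177.

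\bibitem{BW}
A. Bakshi and D. P. Woodruff.
Sublinear time low-rank approximation of distance matrices.
In {\em NeurIPS}, 2018. arXiv:1809.06986.

\bibitem{Ball}
K. Ball.
Isometric embedding in $l_p$-spaces.
{\em European Journal of Combinatorics}, 11, 1990.

\bibitem{Baxter}
B. J. C. Baxter.
Conditionally positive functions and $p$-norm distance matrices.
{\em Constructive Approximation}, 7, 1991. arXiv:1006.2449.

\bibitem{DG}
L. Danzer and B. Gr\"unbaum.
\"Uber zwei Probleme bez\"uglich konvexer K\"orper von P. Erd\H{o}s und von V. L. Klee.
{\em Mathematische Zeitschrift}, 79, 1962.

\bibitem{Delsarte}
P. Delsarte.
Bilinear forms over a finite field, with applications to coding theory.
{\em Journal of Combinatorial Theory, Series A}, 25, 1978.

\bibitem{Enflo}
P. Enflo.
A counterexample to the approximation problem in Banach spaces.
{\em Acta Mathematica}, 130, 1973.

\bibitem{IS}
P. Indyk and S. Silwal.
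Faster linear algebra for distance matrices.
In {\em NeurIPS}, 2022. arXiv:2210.15114.

\bibitem{IVWW}
P. Indyk, A. Vakilian, T. Wagner and D. P. Woodruff.
Sample-optimal low-rank approximation of distance matrices.
In {\em COLT}, 2019. arXiv:1906.00339.

\bibitem{Kwapien}
S. Kwapie\'n.
On operators factorizable through $L_p$ space.
{\em M\'emoires de la Soci\'et\'e Math\'ematique de France}, 31--32, 1972.

\bibitem{LdlS}
V. Lafforgue and M. de la Salle.
Noncommutative $L^p$-spaces without the completely bounded approximation property.
{\em Duke Mathematical Journal}, 160, 2011.

\bibitem{Li}
P. Li.
On approximating the $l_p$ distances for $p>2$ (when $p$ is even).
arXiv preprint, June 2008.

\bibitem{Micchelli}
C. A. Micchelli.
Interpolation of scattered data: distance matrices and conditionally positive definite functions.
{\em Constructive Approximation}, 2, 1986.

\bibitem{MW}
C. Musco and D. P. Woodruff.
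Sublinear time low-rank approximation of positive semidefinite matrices.
In {\em FOCS}, 2017.

\bibitem{Schoenberg}
I. J. Schoenberg.
Metric spaces and positive definite functions.
{\em Transactions of the American Mathematical Society}, 44, 1938.

\bibitem{SW}
E. M. Stein and G. Weiss.
An extension of a theorem of Marcinkiewicz and some of its applications.
{\em Journal of Mathematics and Mechanics}, 8, 1959.

\bibitem{WC}
M. N. Wegman and J. L. Carter.
New hash functions and their use in authentication and set equality.
{\em Journal of Computer and System Sciences}, 22, 1981.

\end{thebibliography}
}

\end{document}
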